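# Bandwidth Averaging for High-Dimensional U-Statistic Change-Point Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving-window U-statistics locate high-dimensional change points at the optimal rate, but with a poor constant. In standard units their asymptotic quadratic risk is 58.5, against 26 for least squares. We ask what the estimated locations at different bandwidths reveal jointly, and show that they behave as conditionally independent perturbations of the least squares estimator. Their plain average has risk between 20.29 and 23.93. It therefore improves on least squares, and in the Gaussian model on maximum likelihood with all nuisance parameters known. We further show that the locations alone determine the limiting likelihood ratio, so that a universal function of finitely many of them comes arbitrarily close to the minimax constant $16\zeta(3)\approx19.23$. Finally, their dispersion gives an asymptotically exact confidence interval that requires no estimate of a covariance matrix or of the jump size. The results concern small jumps and general antisymmetric kernels with more than two moments.

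## 1 Introduction

Long sequences of high-dimensional measurements, such as genomic profiles, are often segmented by comparing two adjacent windows as they slide along the data. The window length must be chosen, and different choices return slightly different locations for the same change. This paper shows that the disagreement is informative.

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, with a distribution that is constant between unknown change points. Liu and Liu (2026) measure the jump at a change point $\gamma$ by
$$\theta=\mathbb E\,\mathbf h(X_\gamma,X_{\gamma+1})\in\mathbb R^d,$$
where $\mathbf h$ applies an antisymmetric kernel $h$ to each coordinate. Their U-PRA estimator maximizes a moving-window U-statistic projected on an estimate of $\theta$. Its limit is the maximizer of a triangular drift plus three independent Brownian motions. For univariate mean changes, such a limit was obtained by Eichinger and Kirch (2018); see also Cho and Kirch (2022). These limit theorems use one bandwidth per change point, and the multiscale version of U-PRA keeps one representative of each group of detections. Three issues remain.

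The first is efficiency. For small jumps, least squares has the limit $\xi_0=\arg\max_s\{B(s)-|s|/2\}$, where $B$ is a two-sided Brownian motion, and $\mathbb E\xi_0^2=26$. High-dimensional least squares refinements attain this law (Kaul et al., 2021). The moving-window estimator has the law of $\frac32\xi_0$, with risk 58.5.

The second is optimality. In the limiting Gaussian experiment the minimax risk is $16\zeta(3)$, attained by the Pitman estimator (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). Quasi-Bayes estimators have limits of this type (Casini and Perron, 2022). They exponentiate a criterion, which has to be scaled correctly.

The third is inference. The interval of Liu and Liu (2026) needs estimates of the jump size and of four covariance matrices at each change point. Alternatives rely on resampling (Cho and Kirch, 2022) or on exchangeability (Hore and Ramdas, 2026).

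We address all three issues through the joint law of the estimator across bandwidths, which to our knowledge has not been studied. Our contributions are as follows.

1. **Averaging beats least squares.** The average of the estimators over a range of bandwidths has risk $R$ with $20.29<R<23.93$. Seventeen well separated bandwidths already give a risk below 26.

2. **The locations suffice for optimal estimation.** There are fixed functions of the estimated locations, the same for every kernel, dimension and distribution covered by our assumptions, whose risk is arbitrarily close to $16\zeta(3)$.

3. **The dispersion gives a confidence interval.** The error of the average, divided by the mean difference between the locations, is asymptotically pivotal. For mean changes this remains true under serial dependence, with no long-run variance estimate.

Averaging perturbed versions of an unstable estimator is the idea behind bagging (Breiman, 1996; Bühlmann and Yu, 2002). Here the window supplies the perturbation and fixes its size, so the gain has to be established by computation. We do this with a formula of Franceschi and Raschel (2017) for reflected Brownian motion in a quadrant; Rogers and Shepp (2006) treat a related problem for the maxima of correlated Brownian motions. The second result uses a Brownian analogue of the inversion of choice probabilities of Hotz and Miller (1993). The third is a form of self-normalization in the sense of Shao (2010).

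Section 2 describes the method, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$, and $\Rightarrow$ for weak convergence. The dimension, the distributions and the bandwidths may depend on $n$. Constants $C$ do not.

## 2 Methodology

### 2.1 Moving-window U-statistics over a range of bandwidths

Fix a change point $\gamma$ and an integer $G$. Suppose that $X_t\sim F_-$ for $\gamma-2G<t\le\gamma$ and $X_t\sim F_+$ for $\gamma<t\le\gamma+2G$. For each bandwidth $g\in\mathcal G=\{\lceil G/2\rceil,\dots,G\}$, define
$$U_g(k)=\frac1g\sum_{t_1=k-g+1}^{k}\ \sum_{t_2=k+1}^{k+g}\mathbf h(X_{t_1},X_{t_2}).$$
Given a pilot location $\hat\gamma$ and a unit vector $\hat v$, let
$$\tilde\gamma_g=\arg\max_{|k-\hat\gamma|\le G/4}\hat v^\top U_g(k),\tag{2.1}$$
with ties broken arbitrarily. When $\hat v$ is proportional to the thresholded estimate of $\theta$, this is U-PRA with the search range used in the supplement of Liu and Liu (2026).

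### 2.2 Theoretical intuition

Take $d=1$ and $h(x,y)=y-x$. Then
$$U_g(k)-U_g(k-1)=X_{k-g}-2X_k+X_{k+g}.$$
Near $\gamma$, the middle term is the one that least squares uses, and it does not depend on $g$. The outer terms center the increment and add noise. A different bandwidth draws this noise from different observations. Each bandwidth thus maximizes the same least squares criterion under a fresh random perturbation.

### 2.3 Aggregation and confidence intervals

We propose the average location and the mean difference
$$\bar\gamma=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\tilde\gamma_g,\qquad \hat S=\frac1{|\mathcal G|^2}\sum_{g,g'\in\mathcal G}|\tilde\gamma_g-\tilde\gamma_{g'}|.$$
The confidence interval is $\bar\gamma\pm c_\alpha\hat S$, where $c_\alpha$ depends only on $\alpha$. Each $\hat v^\top U_g(k)$ is a rectangular sum in one table of kernel values. All bandwidths together therefore need only $O(G^2)$ evaluations of $\hat v^\top\mathbf h$.

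More generally, an *aggregation rule* is a continuous function $\psi:\mathbb R^H\to\mathbb R$ such that
$$\psi(a+cx_1,\dots,a+cx_H)=a+c\,\psi(x_1,\dots,x_H),\qquad a\in\mathbb R,\ c>0.$$
It yields the estimator $\psi(\tilde\gamma_{g_1},\dots,\tilde\gamma_{g_H})$.

## 3 Theoretical guarantees

### 3.1 Theory for the joint distribution

Let $v$ be a deterministic unit vector and put $\delta=v^\top\theta$. Define $a_\pm(y)=\mathbb E\,v^\top\mathbf h(X,y)$ with $X\sim F_\pm$, and
$$\sigma_1^2=\operatorname{Var}a_+(X_\gamma),\qquad \sigma_2^2=\operatorname{Var}a_-(X_{\gamma+1}),$$
$$\sigma_3^2=\operatorname{Var}(a_-+a_+)(X_{\gamma+1}),\qquad \sigma_4^2=\operatorname{Var}(a_-+a_+)(X_\gamma).$$
For $v=\theta/\|\theta\|_2$, these are the four variance parameters of Liu and Liu (2026). Put $\sigma=\sigma_1$. The localization scale is $\ell=\sigma^2/\delta^2$.

**Assumption (A.1).** We have $\delta>0$, $\delta\to0$ and $G\delta^2\to\infty$.

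**Assumption (A.2).** There are constants $q>2$ and $D$ such that $\|v^\top\mathbf h(X,Y)\|_{L^q}\le D$ and $\max_j\|h(X_j,Y_j)\|_{L^q}\le D$ for all independent $X,Y$ with laws in $\{F_-,F_+\}$.

**Assumption (A.3).** The sequence $\sigma$ is bounded away from zero, and $(\sigma_2,\sigma_3,\sigma_4)/\sigma\to(1,2,2)$.

**Assumption (A.4).** There is a deterministic nonempty set $\Pi$ such that, with probability tending to one, $|\hat\gamma-\gamma|\le G/8$ and $\hat v-v$ is supported on $\Pi$. Moreover, $|\Pi|^{1/2}\|\hat v-v\|_2=o_p(1)$ and $\hat v^\top\theta/\delta=1+o_p(1)$.

Assumption (A.1) is the small-jump regime in which Brownian limits arise. Assumption (A.3) says that the noise level is asymptotically the same on both sides of the change. Assumption (A.4) allows the pilots to be computed from the same data. Appendix A discusses these conditions for the usual kernels.

Let $B,B_1,B_2,\dots$ be independent standard two-sided Brownian motions, and define
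$$\xi_i=\arg\max_{s\in\mathbb R}\Big\{B(s)-\frac{|s|}2+\frac{B_i(s)}{\sqrt2}\Big\},\qquad i\ge1.\tag{3.1}$$

**Theorem 3.1.** *Suppose (A.1)–(A.4) hold. Fix $H$, and let $g_1,\dots,g_H\in\mathcal G$ satisfy $\min_{i\ne j}|g_i-g_j|/\ell\to\infty$. Then*
$$\ell^{-1}(\tilde\gamma_{g_1}-\gamma,\dots,\tilde\gamma_{g_H}-\gamma)\Rightarrow(\xi_1,\dots,\xi_H).$$

Bandwidths spread evenly over $\mathcal G$ satisfy the separation condition. The limits are independent and identically distributed given $B$, and each has the law of $\frac32\xi_0$.

### 3.2 Theory for bandwidth averaging

By the *asymptotic risk* of an estimator we mean the second moment of the weak limit of its error divided by $\ell$. Put
$$\bar\xi=\mathbb E(\xi_1\mid B),\qquad S=\mathbb E\big(|\xi_1-\xi_2|\bigm|B\big),\qquad R=\mathbb E\bar\xi^2=\mathbb E\xi_1\xi_2.$$

**Theorem 3.2.** *Suppose (A.1)–(A.4) hold. Then:*

*(1) $\ell^{-1}(\bar\gamma-\gamma,\hat S)\Rightarrow(\bar\xi,S)$.*

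*(2) The asymptotic risk $R$ of $\bar\gamma$ satisfies $20.29<R<23.93$.*

*(3) The average over $H$ bandwidths chosen as in Theorem 3.1 has asymptotic risk $R+(58.5-R)/H$. This is below 26 for every $H\ge17$.*

The benchmark 26 is in the same unit. For the linear kernel, least squares applied to $v^\top X_t$ with both means known has the limit $\xi_0$ on the scale $\ell$. For Gaussian data with covariance $\Sigma$ and $v\propto\Sigma^{-1}\theta$, it is the maximum likelihood estimator with everything but $\gamma$ known.

The order of the operations matters. By the proof of Theorem 3.1, maximizing the average of $H$ statistics gives the law of $\{1+1/(2H)\}\xi_0$, whose risk exceeds 26 for every $H$.

### 3.3 Theory for optimal aggregation

The limit of the Pitman estimator is
$$\xi_P=\int s\,e^{B(s)-|s|/2}\,ds\Big/\int e^{B(s)-|s|/2}\,ds,\qquad \mathbb E\xi_P^2=16\zeta(3).$$
By Theorem 3.1, an aggregation rule $\psi$ has asymptotic risk $\mathbb E\psi(\xi_1,\dots,\xi_H)^2$ in every model satisfying (A.1)–(A.4).

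**Theorem 3.3.** *(1) The path $B$ is almost surely a measurable function of $(\xi_1,\xi_2,\dots)$.*

*(2) For every $\varepsilon>0$ there are $H$ and an aggregation rule $\psi$ with $\mathbb E\{\psi(\xi_1,\dots,\xi_H)-\xi_P\}^2<\varepsilon$.*

*(3) The infimum of the asymptotic risk over all $H$ and all aggregation rules is $16\zeta(3)$.*

Thus one may discard the values of the statistics and keep only the places where they peak. The unknown scale of the likelihood is recovered from those places as well. The risks compare as follows.

| Estimator | Asymptotic risk |
|---|---|
| U-PRA with one bandwidth | 58.5 |
| Least squares with known means | 26 |
| Average over bandwidths | between 20.29 and 23.93 |
| Infimum over aggregation rules | $16\zeta(3)\approx19.23$ |

### 3.4 Theory for confidence intervals

**Theorem 3.4.** *Almost surely $S>0$, and $\bar\xi/S$ has a continuous distribution. For $\alpha\in(0,1)$, choose $c_\alpha$ with $\mathbb P(|\bar\xi|\le c_\alpha S)=1-\alpha$. Under (A.1)–(A.4),*
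$$\mathbb P\big(|\bar\gamma-\gamma|\le c_\alpha\hat S\big)\to1-\alpha,\qquad \hat S=O_p(\ell).$$
*For a fixed number of change points that satisfy the assumptions with a common $G$, the coverage events are asymptotically independent.*

The constant $c_\alpha$ can be tabulated once by simulating (3.1). Since no variance is estimated, the procedure needs no change for serially correlated errors such as the AR(1) errors in the supplement of Liu and Liu (2026).

**Corollary 3.1.** *Let $h(x,y)=y-x$ and $X_t=\mu_t+\sum_{i\ge0}c_i\eta_{t-i}$. Suppose that $\mu_t$ jumps by $\theta$ at $\gamma$ and is otherwise constant on $(\gamma-2G,\gamma+2G]$. Let the $c_i$ be fixed and absolutely summable. Let the $\eta_t$ be i.i.d. and centered, with $v^\top\eta_t$ and all coordinates of $\eta_t$ uniformly bounded in $L^q$ for some $q>2$. Put $\sigma^2=(\sum_ic_i)^2\operatorname{Var}(v^\top\eta_t)$. If $\sigma$ is bounded away from zero and (A.1) and (A.4) hold, then the conclusions of Theorems 3.1–3.4 hold.*

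## 4 Summary

The noise at the window edges makes a single moving-window estimator inefficient. Across bandwidths, the same noise reveals the shape of the likelihood. It gives an average that improves on least squares, rules that approach the minimax constant, and a pivotal confidence interval.

We have bracketed $R$ but not evaluated it, and the rules in Theorem 3.3 are not given in closed form. All results are asymptotic and concern small jumps. We report no simulations and claim no improvement over least squares for jumps of fixed size.

---

# Supplementary Material

## A Verification of the assumptions

**Example 1: $h(x,y)=y-x$.** Here $a_\pm(y)$ equals $v^\top y$ up to a constant. Assumption (A.3) says that $\operatorname{Var}(v^\top X)$ is bounded away from zero and that its ratio across the change tends to one. The ratio equals one under a pure mean shift. The kernel $y^2-x^2$ is the same example for squared data.

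**Example 2: $h(x,y)=\operatorname{sign}(y-x)$.** Let $X\sim F_-$ have marginal distribution functions $F_j$ with densities bounded by a constant $L$, and let $F_+$ be the law of $X+\mu$. Then $a_-(y)=\sum_jv_j\{2F_j(y_j)-1\}$ and $a_+(y)=a_-(y-\mu)$. The variables $a_\pm(X)$ and $a_\pm(X+\mu)$ all lie within $2L\|\mu\|_2$ of $a_-(X)$. Hence (A.3) holds if $\|\mu\|_2\to0$ and $\operatorname{Var}a_-(X)$ is bounded away from zero. If $v$ has boundedly many nonzero entries, (A.2) holds without any moments of the data. For scale changes, the kernel $\operatorname{sign}(y^2-x^2)$ is the same example for $\log|X_j|$.

**The pilots.** Let $\Pi$ be the support of $\theta$ and $v=\theta/\|\theta\|_2$. Liu and Liu (2026, Sections 3.2 and 3.3 and their proofs) give conditions under which $\hat\gamma-\gamma=o_p(G)$, the thresholded estimate $\hat\theta$ has support $\Pi$ with probability tending to one, and $\|\hat\theta-\theta\|_\infty=O_p(\sqrt{\log(nd)/G})$. For any pilots with these properties, $\hat v=\hat\theta/\|\hat\theta\|_2$ satisfies
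$$|\Pi|^{1/2}\|\hat v-v\|_2\le2|\Pi|\,\|\hat\theta-\theta\|_\infty/\|\theta\|_2$$
with probability tending to one. So (A.4) holds if $|\Pi|^2\log(nd)=o(G\|\theta\|_2^2)$. For bounded $|\Pi|$, this is their signal condition (C.1).

## B Useful lemmas

We use two classical facts.

**(F1)** (Williams, 1974.) The maximum $M$ of a Brownian motion with drift $-1/2$ on $[0,\infty)$ is standard exponential. Given $M=m$, its location is distributed as the hitting time of $m$ by a Brownian motion with drift $1/2$. This time has mean $2m$ and variance $8m$.

**(F2)** (Ibragimov and Has'minskii, 1981, Chapter VII; Rubin and Song, 1995.) Suppose that $B(s)-(|s-\vartheta|-|\vartheta|)/2$ is observed for all $s\in\mathbb R$. The minimax quadratic risk for estimating $\vartheta\in\mathbb R$ is $\mathbb E\xi_P^2=16\zeta(3)$.

For $|r|\le g$, put $N_g(r)=U_g(\gamma+r)-U_g(\gamma)+|r|\theta$. Let $a_t^\pm=a_\pm(X_t)-\mathbb Ea_\pm(X_t)$, and define a two-sided random walk by $L_g(0)=0$ and
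$$L_g(r)-L_g(r-1)=a^+_{\gamma-g+r}-\big(a^-_{\gamma+r}+a^+_{\gamma+r}\big)+a^-_{\gamma+g+r}.\tag{B.1}$$

**Lemma B.1.** *Under (A.2), for $1\le K\le g$,*
$$\Big\|\max_{|r|\le K}|v^\top N_g(r)-L_g(r)|\Big\|_{L^q}\le\frac{CK}{\sqrt g},\qquad \Big\|\max_{|r|\le K}|v^\top N_g(r)|\Big\|_{L^q}\le C\sqrt K.$$
*The second bound also holds for each coordinate of $N_g$.*

For $|\rho|<1$, put $\beta=\arccos(-\rho)$, $p=\pi/\beta$ and $\varsigma=\sin\beta$. Let $T_p(z)=\cos(p\arccos z)$, continued as $\cosh(p\operatorname{arcosh}z)$ for $z>1$. For $x,y>0$, define $\omega\in(0,\beta)$ by $\sin\omega/\sin(\beta-\omega)=x/y$, or equivalently $\varsigma\cot\omega=y/x-\rho$. Set
$$\phi_{x,y}(l)=\frac{2p\varsigma\sin p\omega}{T_p\big(\cos\omega+2l\varsigma\sin\omega/x\big)-\cos p\omega}.\tag{B.2}$$

**Lemma B.2** (after Franceschi and Raschel, 2017). *Let $W_1,W_2$ be standard Brownian motions with correlation $\rho$, and put $M_i(x)=\max_{s\ge0}\{W_i(s)-xs/2\}$. For $k,l>0$,*
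$$\mathbb E\,e^{-kM_1(x)-lM_2(y)}=kl\,\frac{\phi_{x,y}(l)+\phi_{y,x}(k)}{k^2+2\rho kl+l^2+xk+yl}.$$

Let $\mathcal F$ be the set of continuous $f:\mathbb R\to\mathbb R$ with $f(0)=0$ such that $f(s)/|s|\to-\kappa(f)$ as $|s|\to\infty$, for some $\kappa(f)\in(0,\infty)$. Let $W$ be a standard two-sided Brownian motion. For $f\in\mathcal F$, the maximizer of $f+W$ exists and is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Denote its law by $\nu_f$. By the Gaussian tail bound for Brownian maxima, $\nu_f$ has moments of all orders.

**Lemma B.3.** *Each $\nu_f$ has full support, and the map $f\mapsto\nu_f$ is injective on $\mathcal F$.*

## C Proofs of main results

### C.1 Proof of Theorem 3.1

**Step 1 (tail bound).** Let $\mathcal E_n$ be the event on which $|\hat\gamma-\gamma|\le G/8$, the vector $\hat v-v$ is supported on $\Pi$, $|\Pi|^{1/2}\|\hat v-v\|_2\le1$, and $\hat v^\top\theta\ge\delta/2$. By (A.4), $\mathbb P(\mathcal E_n)\to1$. On $\mathcal E_n$, the search range in (2.1) contains $\{|k-\gamma|\le G/8\}$ and is contained in $\{|k-\gamma|\le g\}$. Also on $\mathcal E_n$,
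$$|(\hat v-v)^\top N_g(r)|\le|\Pi|^{1/2}\|\hat v-v\|_2\Big\{\frac1{|\Pi|}\sum_{j\in\Pi}N_{g,j}(r)^2\Big\}^{1/2}.\tag{C.1}$$
By Lemma B.1 and Minkowski's inequality in $L^{q/2}$, the maximum over $|r|\le K$ of the last factor has $L^q$ norm at most $C\sqrt K$.

If $\mathcal E_n$ occurs and $K<|\tilde\gamma_g-\gamma|\le2K$, then $\max_{|r|\le\min(2K,g)}|\hat v^\top N_g(r)|\ge K\delta/2$. By Markov's inequality, this has probability at most $C(K\delta^2)^{-q/2}$. Summing over $K=2^jx\ell$, $j\ge0$, gives
$$\max_{g\in\mathcal G}\mathbb P\big(|\tilde\gamma_g-\gamma|>x\ell,\ \mathcal E_n\big)\le Cx^{-q/2},\qquad x\ge1.\tag{C.2}$$

**Step 2 (local limit).** For $s\ell\in\mathbb Z$, define
$$Z_i(s)=\frac{\delta}{2\sigma^2}\,\hat v^\top\{U_{g_i}(\gamma+s\ell)-U_{g_i}(\gamma)\},$$
and interpolate linearly. We have $\ell\to\infty$ and $\ell/G\to0$. For each fixed $A$, Lemma B.1, (C.1) and (A.4) give, uniformly on $|s|\le A$,
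$$Z_i(s)=-\frac{|s|}2+\frac{L_{g_i}(s\ell)}{2\sigma\sqrt\ell}+o_p(1).$$

By (B.1), these walks use observations in $2H+1$ blocks of length $O(\ell)$, centered at $\gamma$ and at the points $\gamma\pm g_i$. The blocks are disjoint for large $n$, hence independent. The summands have bounded $q$-th moments, so the invariance principle for triangular arrays applies to each block.

By (A.3), the central block contributes a standard Brownian motion $B$, common to all $i$. Each outer block contributes an independent Brownian motion with variance $1/4$ per unit time. Hence $(Z_i)_{i\le H}$ converges weakly, locally uniformly, to the processes in (3.1).

The limit processes have unique maximizers, and the rescaled estimators are tight by (C.2). The argmax continuous mapping theorem gives the joint convergence. For finitely many change points, the same argument gives independent limits whenever all the blocks are disjoint. ∎

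### C.2 Proof of Theorem 3.2

**Proof of (1).** Draw $g_1,\dots,g_{2H}$ independently and uniformly from $\mathcal G$, independently of the data. With probability tending to one, they are at least $\sqrt{G\ell}$ apart. Theorem 3.1 holds along every deterministic sequence with this separation, so it holds for these random bandwidths. Put $e_i=(\tilde\gamma_{g_i}-\gamma)/\ell$ and
$$A_{n,H}=\frac1H\sum_{i=1}^H\big(e_{2i},\ |e_{2i}-e_{2i-1}|\big).$$
As $n\to\infty$, $A_{n,H}$ converges weakly to the same expression in the $\xi_i$. As $H\to\infty$, that expression tends to $(\bar\xi,S)$ almost surely, by the law of large numbers given $B$.

Given the data, $A_{n,H}$ is an average of i.i.d. vectors with mean $A_n=\ell^{-1}(\bar\gamma-\gamma,\hat S)$. Fix $1<b<\min(2,q/2)$. The von Bahr–Esseen inequality and (C.2) give
$$\mathbb E\big\{\|A_{n,H}-A_n\|_2^b\,\mathbf 1_{\mathcal E_n}\big\}\le CH^{1-b}.$$
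Theorem 3.2 of Billingsley (1999) now yields $A_n\Rightarrow(\bar\xi,S)$.

**Proof of (2).** Put $\rho=2/3$. Let $W_1,W_2$ be standard two-sided Brownian motions with correlation $\rho$, and let $\tau_i=\arg\max_s\{W_i(s)-|s|/2\}$. By Brownian scaling, $(\xi_1,\xi_2)$ has the law of $\frac32(\tau_1,\tau_2)$. Hence $R=\frac94\mathbb E\tau_1\tau_2$. We estimate this in four steps.

**Step 1 (separating the half-lines).** Omit the index $i$ for the moment. Let $M^\pm$ be the maxima of $W(s)-|s|/2$ on the two half-lines, attained at distances $\tau^\pm$ from the origin. Then $\tau=\tau^+$ if $M^+>M^-$, and $\tau=-\tau^-$ otherwise. By (F1), the conditional expectations of $\tau$ given the right half and the left half of the path are $Y^+$ and $-Y^-$, where
$$Y^\pm=\tau^\pm\big(1-e^{-M^\pm}\big)-2(M^\pm+1)e^{-M^\pm}.$$
These variables are centered. With $M$ standard exponential,
$$\mathbb E(Y^\pm)^2=\mathbb E\{2M-(4M+2)e^{-M}\}^2+\mathbb E\{8M(1-e^{-M})^2\}=\frac{170}{27}+\frac{132}{27}=\frac{302}{27}.$$

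Write $\tau=Y^+-Y^-+\Delta$. The remainder $\Delta$ has conditional mean zero given either half of the path. Since $\mathbb E\tau^2=26$, we get $\mathbb E\Delta^2=26-604/27=98/27$.

In particular, $\Delta$ is orthogonal to the Wiener chaoses of orders 0 and 1. If $\Delta^{(j)}$ denotes its component of order $j$, Mehler's formula gives
$$\mathbb E\Delta_1\Delta_2=\sum_{j\ge2}\rho^j\,\mathbb E(\Delta^{(j)})^2\in\Big[0,\ \frac{98}{27}\rho^2\Big].$$
The two halves of the pair $(W_1,W_2)$ are independent, so all cross terms in $\mathbb E\tau_1\tau_2$ vanish. As $\frac94\rho^2=1$, we obtain
$$\frac92\,\mathbb EY_1^+Y_2^+\ \le\ R\ \le\ \frac92\,\mathbb EY_1^+Y_2^++\frac{98}{27}.\tag{C.3}$$

**Step 2 (differentiating in the drift).** For $x\in[1/2,3/2]$, put
$$A_i(x)=M_i(x)+\frac{e^{-(2-x)M_i(x)}}{2-x},\qquad K(x,y)=\operatorname{Cov}\{A_1(x),A_2(y)\}.$$
The function $M_i$ is convex, and $M_i'(1)=-\tau_i^+/2$ almost surely. Its Lipschitz constant on $[1/2,3/2]$ is at most half the location of the maximum at $x=1/2$, which is square integrable. Thus $A_i$ is differentiable in $L^2$ at 1, and $A_i'(1)=-Y_i^+/2$. Step 3 shows that $K$ is smooth. Writing $\mathcal D$ for $\partial_x\partial_y$ evaluated at $(1,1)$, we therefore have
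$$\mathbb EY_1^+Y_2^+=4\,\mathcal DK.\tag{C.4}$$

**Step 3 (an explicit formula).** For $k,l\ge0$, define
$$V(k,l)=\int_0^\infty\!\!\int_0^\infty e^{-km_1-lm_2}\operatorname{Cov}\big(\mathbf 1\{M_1(x)\le m_1\},\mathbf 1\{M_2(y)\le m_2\}\big)\,dm_1dm_2.$$
The covariance is at most $\min(e^{-xm_1},e^{-ym_2})$ in absolute value, so $V$ is continuous. For $k,l>0$, Lemma B.2 gives
$$V(k,l)=\frac{\phi_{x,y}(l)+\phi_{y,x}(k)}{k^2+2\rho kl+l^2+xk+yl}-\frac{xy}{kl(k+x)(l+y)}.$$

Put $P=\varsigma p\cot p\omega$, which changes sign when $x$ and $y$ are exchanged. Expand (B.2) using $T_p'(\cos\omega)=p\sin p\omega/\sin\omega$ and the equation $(1-z^2)T_p''=zT_p'-p^2T_p$. This gives
$$\phi_{x,y}(l)=\frac xl+P-\Big(\frac yx-\rho\Big)+\frac lx\Big\{P^2-\Big(\frac yx-\rho\Big)^2+\frac23\varsigma^2(p^2-1)\Big\}+O(l^2).$$
Letting first $k$ and then $l$ tend to zero, we find
$$V(0,l)=\frac1{l(l+y)}\Big\{\phi_{x,y}(l)-P-\frac xy+\frac yx+\rho-\frac{y(x+2\rho l)}{l(l+y)}\Big\},$$
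$$V(0,0)=\frac1{xy}\Big\{P^2+\frac23\varsigma^2(p^2-1)+\rho^2-\Big(\frac yx-\rho\Big)^2-\Big(\frac xy-\rho\Big)^2\Big\}.$$

From now on, set $k=2-x$ and $l=2-y$. The derivative of $m+e^{-km}/k$ in $m$ is $1-e^{-km}$, so Hoeffding's covariance identity gives
$$K=V(0,0)-V(0,l)-V(k,0)+V(k,l).$$
The functional $\mathcal D$ is unchanged when $x$ and $y$ are exchanged. Merging the terms that correspond under this exchange, we get
$$\mathcal DK=\mathcal D\Big[V(0,0)+\frac1l\Big(P+\frac xy-\frac yx+\rho y-\rho\Big)+\frac{xy}{2l^2}-\frac{xy}{4kl}+\phi_{x,y}(l)\,J\Big],\tag{C.5}$$
where $J=(k+l+\rho kl)^{-1}-l^{-1}$.

**Step 4 (evaluation).** Put $x=e^u$ and $y=e^w$. We write $\equiv$ for equality of power series modulo $u^2$ and $w^2$. Then $\mathcal D$ extracts the coefficient of $uw$.

For $\rho=2/3$ we have $\varsigma=\sqrt5/3$, $\tan(\beta/2)=\sqrt5$ and $p\approx1.365599$. The identity $\tan(\omega-\beta/2)=\sqrt5\,(x-y)/(x+y)$ gives
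$$\omega\equiv\frac\beta2+\frac{\sqrt5}2(u-w),\qquad P\equiv-\frac56p^2(u-w).$$
The first four terms of (C.5) therefore contribute
$$\Big(\frac{140}{27}+\frac{10}{27}p^2-\frac{25}{18}p^4\Big)+\Big(2-\frac56p^2\Big)+\frac32-1=\frac{415-25p^2-75p^4}{54}\approx1.99168.$$

For the last term, we have
$$J\equiv-\frac58+\frac{15}{64}u-\frac{49}{64}w+\frac{51}{256}uw,\qquad \phi_{x,y}(l)\equiv\frac{2p\varsigma\,(1+\frac54p^2uw)}{T_p(z)+\frac{\sqrt5}2p(u-w)},$$
where
$$z\equiv\frac1{\sqrt6}\Big(\frac{13}3-\frac{25}6u-\frac52w+\frac{35}4uw\Big).$$
At $13/(3\sqrt6)$, the values of $T_p$, $T_p'$ and $T_p''$ are $2.578567$, $2.224114$ and $0.410418$, to six decimals. To the precision shown, the denominator is thus
$$2.57857-2.25651u-3.79676w+8.65745uw,$$
and
$$\phi_{x,y}(l)\equiv0.78948\,(1+0.87510u+1.47243v_0+1.55066uw)\Big|_{v_0=w}.$$
Multiplying by $J$ gives $\mathcal D[\phi_{x,y}(l)J]\approx-0.86435$. Hence $1.1273<\mathcal DK<1.1374$.

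By (C.3) and (C.4),
$$20.29<18\,\mathcal DK\le R\le18\,\mathcal DK+\frac{98}{27}<23.93.$$

**Proof of (3).** By Theorem 3.1, the limit is $H^{-1}\sum_i\xi_i$. We have $\mathbb E\xi_i^2=\frac94\cdot26=58.5$ and $\mathbb E\xi_i\xi_j=R$ for $i\ne j$, which gives the formula. For $H\ge17$, it is at most $23.93+34.57/17<26$. ∎

### C.3 Proof of Theorem 3.3

**Proof of (1).** Put $f_B(s)=\sqrt2\{B(s)-|s|/2\}$. Almost surely $f_B\in\mathcal F$ and $\kappa(f_B)=1/\sqrt2$. Given $B$, the $\xi_i$ are i.i.d. with law $\nu_{f_B}$, so their empirical distribution converges to $\nu_{f_B}$ almost surely.

The set $\mathcal F$ is Borel in $C(\mathbb R)$, and the map $f\mapsto\nu_f$ is Borel. It is injective by Lemma B.3. By the Lusin–Souslin theorem, its range and its inverse are Borel. This proves (1).

**Proof of (2).** On that range, define the Borel functional
$$\Psi(\nu_f)=\int s\,e^{\kappa(f)f(s)}\,ds\Big/\int e^{\kappa(f)f(s)}\,ds.$$
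Then $\Psi(\nu_{f_B})=\xi_P$.

We check that $\Psi$ is equivariant. For $a\in\mathbb R$ and $c>0$, put
$$f_{a,c}(s)=\sqrt c\,\{f((s-a)/c)-f(-a/c)\}.$$
This transformation preserves the law of $W$. Hence $\nu_{f_{a,c}}$ is the image of $\nu_f$ under $s\mapsto a+cs$. Since $\kappa(f_{a,c})=\kappa(f)/\sqrt c$, a change of variables gives
$$\Psi(\nu_{f_{a,c}})=a+c\,\Psi(\nu_f).\tag{C.6}$$

Let $d_m=\max_{i\le m}|\xi_i-\xi_1|$. The law $\nu_{f_B}$ is not a point mass, so $\mathbb P(d_m=0)\to0$. Fix $m$ such that
$$\mathbb E\big[(\xi_1-\xi_P)^2\mathbf 1\{d_m=0\}\big]<\varepsilon/2.$$
On $\{d_m>0\}$, put $y_i=(\xi_i-\xi_1)/d_m$ and $y=(y_i)_{i\ge1}$. Apply (C.6) to the limiting empirical distribution of $y$. This shows that $(\xi_P-\xi_1)/d_m=\chi_\infty(y)$ almost surely on $\{d_m>0\}$, for a Borel function $\chi_\infty$.

The function $\chi_\infty$ is square integrable under the finite measure
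$$\lambda(A)=\mathbb E\big[d_m^2\,\mathbf 1\{d_m>0,\ y\in A\}\big]$$
on $\mathbb R^{\mathbb N}$. Bounded continuous functions of finitely many coordinates are dense in $L^2(\lambda)$. Choose such a function $\chi(y_1,\dots,y_H)$, with $H\ge m$ and $\int(\chi-\chi_\infty)^2d\lambda<\varepsilon/2$. Define
$$\psi(\xi_1,\dots,\xi_H)=\xi_1+d_m\,\chi(y_1,\dots,y_H),$$
with $\psi=\xi_1$ when $d_m=0$. This function is equivariant, and it is continuous because $\chi$ is bounded. By construction, $\mathbb E(\psi-\xi_P)^2<\varepsilon$.

**Proof of (3).** Part (2) shows that the infimum is at most $\mathbb E\xi_P^2$. For the converse, consider the experiment in (F2). Add $B_i/\sqrt2$ to the observed path for $i\le H$, and apply $\psi$ to the $H$ maximizers. By stationarity of Brownian increments, this randomized estimator has risk $\mathbb E\psi(\xi_1,\dots,\xi_H)^2$ at every $\vartheta$. Averaging over the $B_i$ does not increase quadratic risk. By (F2), the risk is therefore at least $16\zeta(3)$. ∎

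### C.4 Proof of Theorem 3.4

Lemma B.3 gives $S>0$ almost surely. Fix $c\in\mathbb R$ and put $\Phi(x_1,x_2)=x_1-c|x_1-x_2|$, so that
$$\bar\xi-cS=\mathbb E\{\Phi(\xi_1,\xi_2)\mid B\}.$$
We show that this variable is almost surely nonzero.

Let $\eta(s)=(1-|s-1|)_+$. Write $B=B^\perp+N\eta$, where $N=\frac12\int\eta'\,dB$ is Gaussian and independent of $B^\perp$. Fix $B^\perp$. Let $\xi_i(t)$ be the maximizer in (3.1) when $N=t$, and put $F(t)=\mathbb E\,\Phi(\xi_1(t),\xi_2(t))$, with the expectation over $B_1,B_2$. The Cameron–Martin formula gives
$$F(t)=\mathbb E\Big[\Phi(\xi_1(0),\xi_2(0))\exp\Big\{\sqrt2\,t\int\eta'\,d(B_1+B_2)-4t^2\Big\}\Big].$$
The $\xi_i(0)$ are square integrable, so $F$ is analytic on $\mathbb R$.

For $t\ge0$, the point $\xi_i(t)$ either lies in $[0,2]$ or equals $\xi_i(0)$. It tends to 1 as $t\to\infty$. By dominated convergence, $F(t)\to1$. Thus $F$ has at most countably many zeros, and $\mathbb P\{F(N)=0\mid B^\perp\}=0$.

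It follows that $\bar\xi/S$ has no atoms. The coverage and length statements now follow from Theorem 3.2(1).

For several change points, draw the random bandwidths in the proof of Theorem 3.2(1) independently for each one. The change points are at least $2G$ apart and all blocks have length $o(G)$. With probability tending to one, all blocks are therefore disjoint. The last observation of Section C.1 and the approximation in Section C.2 then give independent limits. ∎

### C.5 Proof of Corollary 3.1

Put $\epsilon_t=\sum_ic_i\eta_{t-i}$. For the linear kernel, the increments of $N_g$ are exactly
$$\epsilon_{\gamma-g+r}-2\epsilon_{\gamma+r}+\epsilon_{\gamma+g+r}.$$
Minkowski's inequality over the lags gives the maximal bound $C\sqrt K$ of Lemma B.1, for the projection and for each coordinate. Hence (C.2) holds.

Next, $\sum_{t=1}^r(\eta_{t-i}-\eta_t)=\sum_{j=0}^{i-1}(\eta_{-j}-\eta_{r-j})$. Therefore
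$$\Big\|\max_{r\le K}\Big|\sum_{t=1}^rv^\top\Big(\epsilon_t-\eta_t\sum_ic_i\Big)\Big|\Big\|_{L^q}\le C\sum_i|c_i|\min\big(\sqrt K,\ iK^{1/q}\big)=o(\sqrt K),$$
by dominated convergence. On each block in Section C.1, we may thus replace $\epsilon_t$ by the independent variables $\eta_t\sum_ic_i$. The rest of the proofs is unchanged. ∎

## D Proof of useful lemmas

### D.1 Proof of Lemma B.1

Let $(t)$ denote the sign $-$ for $t\le\gamma$ and the sign $+$ for $t>\gamma$. For $s<t$, antisymmetry puts the Hoeffding decomposition in the form
$$v^\top\mathbf h(X_s,X_t)=\delta\,\mathbf 1\{s\le\gamma<t\}+a_t^{(s)}-a_s^{(t)}+\pi_{st}.$$
Here $\pi_{st}$ has conditional mean zero given either observation, and $\|\pi_{st}\|_{L^q}\le4D$.

The constant terms contribute $(g-|r|)\delta$ to $v^\top U_g(\gamma+r)$. For $0\le r\le g$, the linear terms contribute
$$\sum_{t=\gamma+r+1}^{\gamma+r+g}a_t^-\ -\sum_{t=\gamma+r-g+1}^{\gamma+r}a_t^+\ +\ \frac{|r|}g\sum_{t=\gamma+r+1}^{\gamma+r+g}(a_t^+-a_t^-).$$
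For $-g\le r<0$, the same expression holds with the last sum taken over the left window.

The first two sums, less their value at $r=0$, equal $L_g(r)$. The Doob and Marcinkiewicz–Zygmund inequalities bound the $L^q$ norm of $\max_{|r|\le K}|L_g(r)|$ by $C\sqrt K$. They bound the corresponding norm of the last term by $C(K/g)\sqrt g$.

It remains to treat the contribution $Q(r)$ of the $\pi_{st}$. For real coefficients $c_{st}$, the variables $\sum_{s<t}c_{st}\pi_{st}$ are martingale differences in $t$. Given $X_t$, each is a sum of independent centered terms. Two applications of the Burkholder and Minkowski inequalities give
$$\Big\|\sum_t\sum_{s<t}c_{st}\pi_{st}\Big\|_{L^q}^2\le C\sum_t\Big\|\sum_{s<t}c_{st}\pi_{st}\Big\|_{L^q}^2\le C\sum_t\sum_{s<t}c_{st}^2.$$
The sets of pairs used at $r$ and at $r'$ differ in at most $4g|r-r'|$ elements. Thus
$$\|Q(r)-Q(r')\|_{L^q}\le C\sqrt{|r-r'|/g}.$$
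Since $q>2$, dyadic chaining yields
$$\Big\|\max_{|r|\le K}|Q(r)-Q(0)|\Big\|_{L^q}\le C\sum_{j\ge0:\,2^j\le K}\Big(\frac K{2^j}\Big)^{1/q}\sqrt{\frac{2^j}g}\le C\sqrt{\frac Kg}.$$
This proves the first bound. The second follows because $K/\sqrt g\le\sqrt K$. The same proof applies when $v$ is replaced by a coordinate vector. ∎

### D.2 Proof of Lemma B.2

Reflect each coordinate of $(W_1(s)-xs/2,\ W_2(s)-ys/2)$ at zero. By time reversal, the reflected pair at time $s$ has the law of the pair of running maxima on $[0,s]$. Its stationary law is therefore that of $(M_1(x),M_2(y))$.

Let $\varphi$ be the moment generating function of this law. Equation (5) and Theorem 1 of Franceschi and Raschel (2017) state that, for $t_1,t_2<0$,
$$-\tfrac12\big(t_1^2+2\rho t_1t_2+t_2^2-xt_1-yt_2\big)\varphi(t_1,t_2)=t_1\varphi_1(t_2)+t_2\varphi_2(t_1),$$
where
$$\varphi_1(t)=\frac x2\,\frac{t\,\Omega'(0)}{\Omega(t)-\Omega(0)},\qquad \Omega(t)=T_p\Big(\frac{t^++t^--2t}{t^+-t^-}\Big),$$
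$$t^\pm=\frac{y-\rho x\pm\sqrt{(y-\rho x)^2+\varsigma^2x^2}}{2\varsigma^2},$$
and $\varphi_2$ is obtained by exchanging $x$ and $y$.

Since $y-\rho x=x\varsigma\cot\omega$, we have $t^\pm=x(\cos\omega\pm1)/(2\varsigma\sin\omega)$. Hence $\Omega(t)=T_p(\cos\omega-2t\varsigma\sin\omega/x)$ and $\varphi_1(-l)=l\,\phi_{x,y}(l)/2$. Taking $(t_1,t_2)=(-k,-l)$ proves the lemma. ∎

### D.3 Proof of Lemma B.3

Let $\mathcal W$ be the separable Banach space of continuous paths $w$ with $w(0)=0$ and $w(s)/|s|\to0$, normed by $\sup_s|w(s)|/(1+|s|)$. The Cameron–Martin space is dense in $\mathcal W$, so $W$ falls in every nonempty open subset with positive probability. Adding a constant to $w$ does not move any maximizer, so the condition $w(0)=0$ does not restrict the constructions below.

Given an open interval, choose $w$ with a high narrow peak inside it. All maximizers of $f+w$ then lie in that interval, and this persists on a neighborhood of $w$. Hence $\nu_f$ has full support.

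Now suppose that $\nu_f=\nu_{\tilde f}$, and put $e=f-\tilde f$. Let $\xi$ and $\tilde\xi$ maximize $f+W$ and $\tilde f+W$ for the same $W$. Adding the two optimality inequalities gives $e(\xi)\ge e(\tilde\xi)$. By uniqueness of the maximizers, the inequality is strict when $\xi\ne\tilde\xi$. But $e(\xi)$ and $e(\tilde\xi)$ have the same law, so they are almost surely equal. Therefore $\xi=\tilde\xi$ almost surely.

If $f\ne\tilde f$, then $e$ is not constant, because $e(0)=0$. Choose $s_1,s_2$ with $e(s_1)-e(s_2)=2\varepsilon>0$. Choose $w$ so that $f+w$ has narrow peaks at $s_1$ and $s_2$, the first higher than the second by $\varepsilon$. In $\tilde f+w$, the value at $s_2$ then exceeds the value at $s_1$ by $\varepsilon$.

If the peaks are narrow and high enough, the maximizers of $f+w$ and of $\tilde f+w$ lie in disjoint neighborhoods of $s_1$ and $s_2$. This persists on a neighborhood of $w$ in $\mathcal W$. Thus $\mathbb P(\xi\ne\tilde\xi)>0$, a contradiction. ∎
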